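# The Price of an Untrusted Proctor: How Much of a Skill Exam Must Be Replayed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A skill credential lets its reader recompute a sequential admission test from transcripts, but the transcripts may be invented. We determine how many agent runs the reader must repeat to be protected against this. For each skill we give an explicit function $K$ such that every interactive protocol of level $a$ and power one, using $N$ variants and $M$ replays, satisfies $K(\eta)\,\mathbb EN+\eta\,\mathbb EM\ge\log(1/a)$ for all $\eta\ge0$. Whenever both coefficients are positive, an audited betting test meets the bound up to an additive constant. This holds for graded scores and for agents whose runs are random. If runs are reproducible, distrust need not lengthen the exam, and the number of replays per variant that this requires is exactly the Kelly stake of the original test. The frontier is attained to first order without knowing the skill, and its reproducible case extends to every closed convex null on a finite outcome set.

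## 1 Introduction

Chettupalli and Dingari (2026) admit an agent skill to a registry through a paired exam on hidden task variants. A proctor runs the agent with and without the skill, bets on the differences, and publishes a credential. An exam at level $a$ takes about $L/K_{\inf}$ variants, where $L=\log(1/a)$. Their verifier regrades the transcripts but never calls the agent, so a proctor who fabricates transcripts passes every check. Their threat model leaves this attack to attested execution.

A verifier who can call the agent has another defence, which is to replay some runs. This paper asks how many replays restore the guarantee, and how replays trade against exam length.

**Findings.**

1. **The trade-off has an exact form** (Theorem 4). Replace each arm's mean on each variant by the smallest mean within divergence $\eta$, and let $K(\eta)$ be the $K_{\inf}$ of these discounted scores. The lines $K(\eta)N+\eta M=L$ bound all interactive protocols, and an audited betting test attains them up to an additive constant.
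2. **The replay rate is the Kelly stake** (Corollary 5). For a reproducible agent, keeping the trusted exam's length takes $\theta^*$ replays per variant, where $\theta^*$ is the fraction of wealth that the Kelly bet puts at risk.
3. **Reproducibility is worth a factor of order $1/\Delta$** (Corollary 6). For pass/fail scores and a small lift $\Delta$, the fewest possible replays are about $L/\Delta$ if runs are reproducible. They are about $2\bar\sigma^2L/\Delta^2$ if the within-variant noise has a fixed size $\bar\sigma>0$.
4. **The gate need not know the skill** (Theorem 7). At any price of a replay relative to a variant, one gate minimizes the total cost to first order for every helpful skill.

**Contributions.** The main contribution is the matching pair of bounds in Theorem 4. The lower bound applies a standard change of measure to a proctor who is partly lucky and partly lying. The upper bound rests on a replay routine (Lemma 1) that gives a liar no expected gain while earning an honest proctor the full $\eta$ nats per noisy replay. To our knowledge the frontier and the routine are new.

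**What we do not claim.** Spot-checking is old, and so is the fact that a deterministic mean can be verified with order $1/\Delta$ queries. We do not optimize communication or rounds, and we report no experiments.

## 2 Related work

**Verifying a mean.** Interactive proofs of proximity verify Hamming weight to accuracy $g$ with about $1/g$ queries (Rothblum et al., 2013), and Amir et al. (2025) make the honest prover sublinear too. The closest result we know is that of Couteau et al. (2026), who obtain $O(1/g)$ verifier and $O(1/g^2)$ prover queries with model evaluation in view. For a prover who holds the whole table, the logarithm of the ratio of claimed to null mean is the familiar rate of election audits (Stark, 2009) and approximate lower bound arguments (Chaidos et al., 2024). It is one endpoint of our reproducible frontier. We obtain the whole frontier, with sharp constants at every instance, and allow noisy queries.

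**Inference with cheap proxies.** A proctor's report can be viewed as a prediction of an expensive label. Csillag et al. (2025) debias e-values by sampling labels. The $\eta=0$ case of our gate is their estimator, applied to one arm at a time with sampling probabilities below the floor they impose. Zrnic and Candès (2024) and Angelopoulos et al. (2025) choose such probabilities to minimize variance. Zhou et al. (2026) and Ham et al. (2026) study labelling designs for sequential decisions, and Sarkar and Baichoo (2026) give variance-based audit costs on a fixed benchmark. Auditing larger claims more often also appears in costly state verification (Border and Sobel, 1987).

**Sequential tools.** We use betting tests (Waudby-Smith and Ramdas, 2024), the $K_{\inf}$ duality (Honda and Takemura, 2010), KL confidence limits (Cappé et al., 2013), and the lower-bound method of Chernoff (1959) and Kaufmann et al. (2016).

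## 3 The verification problem

**Exam.** Arm 1 returns the score with the skill, and arm 0 returns one minus the comparator's score. A variant has a *type* $W=(W^0,W^1)$, a pair of laws on $[0,1]$. Each run of arm $b$ on that variant is an independent draw from $W^b$. Let $\mu(W)$ be the average of the two means.

Types are i.i.d. from a law $G$, the *instance*. The lift is $\Delta=2\mathbb E_G\mu-1$. The instance is *null* if $\mathbb E_G\mu\le m_0$, where $m_0=(1+\delta)/2\in(0,1)$ and $\delta$ is the margin, and *helpful* otherwise. It is *reproducible* if the laws $W^b$ are point masses. In that case $X=\mu(W)$ is the rescaled paired difference of Chettupalli and Dingari, and we write $P$ for its law.

**Protocols.** A protocol is any adaptive, randomized sequence of steps of three kinds:

- A new variant is opened, and the proctor alone learns its type.
- One party sends the other a message.
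- The verifier *replays* one arm of an opened variant and sees the score.

The verifier may stop at any time and admit or refuse. Let $N$ count opened variants and $M$ replays. Costs and power refer to a helpful instance and the protocol's honest proctor. That proctor learns a reproducible type from one run per arm; Proposition 8 treats finitely many runs in general.

**Requirement.** A protocol has *level* $a\in(0,1)$ if it admits with probability at most $a$ for every null instance and every behaviour of the proctor. The proctor cannot see the verifier's future coins or, except in Section 4.3, unopened variants.

**Discounted scores.** For a law $V$ on $[0,1]$ and $x\in(0,1)$, the duality of Honda and Takemura (2010) reads
$$K_{\inf}(V,x):=\min_{Q:\ \operatorname{mean}Q\le x}\mathrm{KL}(V\|Q)=\max_{0\le\theta\le1}\mathbb E_{U\sim V}\log(1-\theta+\theta U/x).\tag{1}$$
If $V$ has mean above $x$, the maximizer is unique and positive, and we call it the *Kelly stake*. With $B=1-\theta+\theta U/x$ at that stake, the first-order condition gives
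$$\mathbb E[1/B]\le1,\qquad \mathbb E[U/B]=x.\tag{2}$$
The minimizing $Q$ is $V(du)/B$, completed by an atom at $0$.

For $V\ne\delta_0$ and $\eta>0$, let $\ell_\eta(V)$ be the unique $x$ with $K_{\inf}(V,x)=\eta$ (Appendix A). Put $\ell_\eta(\delta_0)=0$ and $\ell_0(V)=\operatorname{mean}V$. Define
$$Z_\eta(W)=\tfrac12\{\ell_\eta(W^0)+\ell_\eta(W^1)\},\qquad K(\eta)=K_{\inf}(\text{law of }Z_\eta,\ m_0).$$
For a helpful instance let $\kappa$ be the root of $\mathbb EZ_\kappa=m_0$. Then $K(\eta)>0$ exactly when $\eta<\kappa$, and for these $\eta$ we write $\theta_\eta$ for the Kelly stake in $K(\eta)$.

Since $\ell_\eta(\delta_x)=xe^{-\eta}$, a reproducible instance has
$$\kappa=\log\frac{1+\Delta}{1+\delta},\qquad K(\eta)=K_{\inf}(P,m_0e^{\eta})\quad(\eta<\kappa).\tag{3}$$

## 4 A gate that does not trust its proctor

### 4.1 Replaying one arm

Suppose the proctor reports that an arm has law $V\neq\delta_0$. Let $\ell=\ell_\eta(V)$, and let $q$ be the Kelly stake in $K_{\inf}(V,\ell)$.

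Multiplying the wealth by $U/\ell$ after one replay would remove any gain from overstating, but one unlucky score would ruin an honest proctor. The Kelly factor $1-q+qU/\ell$ suits the honest proctor, but lets a liar keep the fraction $1-q$. We therefore repeat Kelly bets until the amounts staked add up to one.

> **Replay routine.** Start with $F=1$ and $d=1$. While $d>0$:
> 1. Put $s=qF$.
> 2. With probability $\min(1,d/s)$, replay the arm, observe $U$, and multiply $F$ by $1-q+qU/\ell$.
> 3. Replace $d$ by $\max(0,d-s)$.
>
> Output $F$. A routine that never ends has output $0$.

For a point-mass report, $q=1$ and there is exactly one replay. At $\eta=0$ we allow only point-mass reports and set $q=1$.

**Lemma 1 (Replay routine).** *Let $T$ be the number of replays.*

*(a) If the arm's true law has mean $m$, then $\mathbb EF\le m/\ell$.*

*(b) If the true law is $V$, then $\mathbb ET<\infty$ and $\mathbb E\log F=\eta\,\mathbb ET$.*

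### 4.2 The audited betting test

In round $i$ the verifier fixes a stake $\theta_i\in[0,1]$ and opens a variant. From the reported type it computes $\ell^0,\ell^1$, their average $Z$, and
$$B_i=1-\theta_i+\theta_iZ/m_0.$$
If $B_i=0$ it refuses. Otherwise it selects arm $b$ with probability $\theta_i\ell^b/(2m_0B_i)$, and no arm with the remaining probability $(1-\theta_i)/B_i$.

Let $F_i$ be the routine's output on the selected arm, or $1$ if there is none. The gate admits when $S_n=\prod_{i\le n}B_iF_i$ first reaches $1/a$.

**Proposition 2 (Validity).** *For any predictable stakes and any proctor,*
$$\mathbb E[B_iF_i\mid\text{past, }W_i\text{, report}]\le1-\theta_i+\theta_i\mu(W_i)/m_0.\tag{4}$$
*Hence $S_n$ is a nonnegative supermartingale whenever $\mathbb E[\mu(W_i)\mid\text{past}]\le m_0$, and the gate has level $a$.*

The stopped wealth is thus an e-value, so futility stopping, online false-discovery control and lineage spending apply to it as before.

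### 4.3 Auditing a finished credential

A published credential differs in that its proctor may have seen all variants before reporting any. Suppose it lists scores for $n$ variants, with arm averages $\hat x_i$, and uses the mixture wealth
$$A_n(\hat x)=\int\prod_{i\le n}(1-\theta+\theta\hat x_i/m_0)\,\nu(d\theta)$$
for a registered prior $\nu$. The grid bet of Chettupalli and Dingari has this form.

The reader draws one $\theta$ from the posterior defined by this integral. It audits every variant as in Section 4.2 with that stake and $\eta=0$, and accepts if $A_n(\hat x)\prod_iF_i\ge1/a$.

**Proposition 3 (Audit after the fact).** *On a reproducible instance, a truthful credential with $A_n\ge1/a$ is always accepted. On any null instance, acceptance has probability at most $a(1+L)$, even if the proctor chooses $n$ and the reports knowing every type.*

The factor $1+L$ is the usual cost of looking back at a martingale's maximum (Dawid et al., 2011).

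## 5 The price of an untrusted proctor

**Scope, in brief.** The lower bound covers all protocols of Section 3, including those designed for the instance at hand. The upper bounds concern exams with no cap or futility rule. Throughout, $G$ is helpful and $o(1)$ refers to $a\to0$. Proofs are in Appendix C.

**Theorem 4 (Variants against replays).**

*(a) A level-$a$ protocol with power $1-\beta$ satisfies, for every $\eta\ge0$,*
$$K(\eta)\,\mathbb EN+\eta\,\mathbb EM\ \ge\ (1-\beta)L-h(\beta),$$
*where $h$ is the binary entropy and $0\cdot\infty=0$. If $G$ is reproducible, this holds even when the level is required only on reproducible null instances.*

*(b) For $0<\eta<\kappa$, the audited test with stake $\theta_\eta$ has power one and*
$$L\ \le\ K(\eta)\,\mathbb EN+\eta\,\mathbb EM\ \le\ L+C,$$
*where $C<\infty$ does not depend on $a$. If $G$ is reproducible, $\eta=0$ is also allowed and $C=\log(1/m_0)$.*

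In particular, suppose a replay costs $c>0$ variants, and let $\rho$ be the unique root of $K(c\rho)=\rho$. Taking $\eta=c\rho$ gives, over level-$a$ protocols of power one,
$$\inf\ \mathbb E[N+cM]=L/\rho+O(1).\tag{5}$$

The theorem also combines with resubmission. If attempt $k$ runs at level $\alpha w_k$ and the helpful attempt has law $\pi$, averaging as in Chettupalli and Dingari (2026) replaces $L$ by $\log(1/\alpha)+H(\pi)+\mathrm{KL}(\pi\|w)$. Their entropy price can therefore be paid in replays as well as in variants.

**Corollary 5 (The replay rate is the Kelly stake).** *Let $G$ be reproducible, $K_{\inf}=K_{\inf}(P,m_0)$ and $\theta^*=\theta_0$.*

*(a) At $\eta=0$ the audited test has the same stopping time as the trusted Kelly exam, and $\mathbb EM=\theta^*\,\mathbb EN$.*

*(b) Level-$a$ protocols of power one with $\mathbb EN\le(1+o(1))L/K_{\inf}$ have $\mathbb EM\ge(\theta^*-o(1))L/K_{\inf}$.*

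**Corollary 6 (Fewest replays).** *Over level-$a$ protocols of power one, $\inf\mathbb EM=(1+o(1))L/\kappa$. For pass/fail scores and $\delta=0$,*
$$\bigl|\Delta/\sqrt{2\kappa}-\bar\sigma\bigr|\le2\Delta^{1/4},\qquad\bar\sigma=\mathbb E_G[\operatorname{sd}(W^0)+\operatorname{sd}(W^1)].$$

Thus $1/\kappa\sim2\bar\sigma^2/\Delta^2$ as $\Delta\to0$ with $\bar\sigma$ bounded away from zero, which is the variance of Neyman allocation. For a reproducible agent, (3) gives $1/\kappa\sim1/\Delta$.

As an example, take a reproducible pass/fail skill that wins on 15% of variants and loses on 5%, with $\delta=0$ and $a=0.05$. Then $\theta^*=1/2$ and $K_{\inf}=0.0262$. To leading order the exam takes 115 variants, or about 230 agent runs. Replaying 57 runs removes all trust in the proctor without lengthening the exam. No protocol of power one averages fewer than 31 replays, however long its exam.

**Not knowing the skill.** Theorem 4(b) chooses its parameters from $G$. They can instead be learned from the reports.

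**Theorem 7 (Universal gate).**

*(a) Fix $0<\eta<\kappa$. Let $\theta_i$ be the mean of the density on $[0,1]$ proportional to $\prod_{j<i}(1-\theta+\theta Z_j/m_0)$, where $Z_j$ is the discounted score reported in round $j$. The audited test has power one, $\mathbb EN<\infty$, and*
$$K(\eta)\,\mathbb EN+\eta\,\mathbb EM\le L+2\log(\mathbb EN+1)+\log(1/m_0).$$

*(b) For each $c>0$ there is a level-$a$ gate, not depending on $G$, that has power one and $\mathbb E[N+cM]=(1+o(1))L/\rho$ on every helpful instance.*

The stake in (a) is the universal portfolio of Cover (1991).

**Not knowing the types.** An honest proctor of a noisy agent sees only samples. The frontier is unchanged if it may take enough of them.

**Proposition 8 (Finitely many runs).** *For $0<\eta<\kappa$ and $\varepsilon>0$ there is an $r$, independent of $a$, with the following property. Some level-$a$ gate, whose honest proctor sees only $r$ runs per arm on each variant, has power one and $K(\eta)\mathbb EN+\eta\mathbb EM\le(1+\varepsilon)L+O(1)$.*

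**Other null hypotheses.** Consider one reproducible arm whose outcome has law $P$ on a finite set. Let the null be any closed convex set $\mathcal Q$ of outcome laws, and put
$$K_{\mathcal Q}(\eta)=\min\{\mathrm{KL}(P\|R):\ R\le e^\eta Q\text{ pointwise for some }Q\in\mathcal Q\}.$$

**Proposition 9 (Convex nulls).** *Let $\eta>0$. Theorem 4(a) holds with $K_{\mathcal Q}(\eta)$ whenever this is finite. For every $0<k<K_{\mathcal Q}(\eta)$, some level-$a$ gate has power one and $k\,\mathbb EN+\eta\,\mathbb EM\le L+O(1)$.*

The frontier therefore joins two divergences. The fewest variants are governed by $\min_Q\mathrm{KL}(P\|Q)$. The fewest replays are governed by $\min_Q\max_y\log\{P(y)/Q(y)\}$, the point at which $K_{\mathcal Q}$ vanishes.

## 6 Discussion, limitations and conclusion

**Recommendations for registries.** Derive decoding seeds from the variant seed where the model permits it, since this lowers the order of the verification cost. Replay one arm at a time, in proportion to its contribution to the wealth. Noise that the registry did not expect affects cost and power, but not validity.

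**Limitations.** The verifier needs its own access to the agent, and the certificate refers to the agent it calls. Runs must be independent given the variant. Theorem 4(b) opens variants one at a time, and we do not know whether the factor $1+L$ is necessary when the proctor sees them all in advance. For noisy agents we count variants and replays but not the proctor's $r$ runs; the three-way trade-off remains open.

**Conclusion.** The proctor can be removed from the trusted parties of a skill exam, at a cost that one function, $K(\eta)$, determines up to an additive constant. For a reproducible agent the exam need not grow, and the verifier replays at the rate at which the Kelly bet risks its wealth.

## Appendix A. Two facts about $K_{\inf}$

**The discounted score.** Let $V\ne\delta_0$ have mean $m$. By (1), $s\mapsto K_{\inf}(V,e^s)$ is a finite supremum of convex functions, so it is convex and continuous. It is positive for $e^s<m$, and tends to infinity as $s\to-\infty$ (take $\theta=1/2$). The law $(x/m)V+(1-x/m)\delta_0$ shows that $K_{\inf}(V,x)\le\log(m/x)$ for $x<m$.

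So $K_{\inf}(V,x)$ decreases strictly from $\infty$ to $0$ on $(0,m)$. Hence $\ell_\eta(V)$ is well defined, continuous and strictly decreasing in $\eta\ge0$, and at most $me^{-\eta}$. It follows that $\kappa$ exists, is unique, and satisfies $\kappa\le\log\{(1+\Delta)/(1+\delta)\}$.

**Continuity.** Let $g(\theta)$ be the expectation in (1). Concavity and $g(0)=0$ give
$$g((1-\epsilon)\theta)\ge(1-\epsilon)g(\theta).\tag{6}$$
Suppose $V_r\to V$ weakly and $x_r\to x\in(0,1)$. For $\theta\le1-\epsilon$ the integrands are uniformly bounded and Lipschitz, so $g_r\to g$ uniformly there. By (6), $K_{\inf}(V_r,x_r)\to K_{\inf}(V,x)$.

If $V$ has mean above $x$, the Kelly stakes converge too. Indeed, any limit point $\theta$ has $g((1-\epsilon)\theta)\ge(1-\epsilon)K_{\inf}(V,x)$. Letting $\epsilon\to0$ and using the reverse Fatou lemma shows that $\theta$ is the maximizer. In particular $K$ is continuous, and $\theta_\eta\to\theta_0$ as $\eta\to0$. By (1), $K$ is also non-increasing.

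## Appendix B. Proofs for Section 4

**Lemma 1.** (a) A replay adds $s(U/\ell-1)\ge-s$ to $F$ and leaves $F\ge0$. So $F\ge d$ throughout, and $s>0$ whenever $d>0$. Put $u=m/\ell$ and
$$\Phi=F+d(u-1)=(F-d)+du\ge0.$$
In one pass of the loop, $F$ changes in expectation by $\min(s,d)(u-1)$, while $d$ falls by $\min(s,d)$. Thus $\Phi$ is a nonnegative martingale that starts at $u$ and equals $F$ at termination. Fatou's lemma gives $\mathbb EF\le u$.

(b) The case $\eta=0$ is immediate. For $\eta>0$, successive replays add to $\log F$ i.i.d. integrable increments of mean $K_{\inf}(V,\ell)=\eta$. A pass that begins with $qF\ge1$ is the last. So $T$ is at most one plus a first-passage time of a walk with positive drift, and $\mathbb ET<\infty$. Each replay is decided on before its score is drawn, so Wald's identity applies. ∎

**Proposition 2.** Let $m^b$ be the true mean of arm $b$. By Lemma 1(a), the left side of (4) is at most
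$$B_i\Bigl\{\frac{1-\theta_i}{B_i}+\sum_{b:\,\ell^b>0}\frac{\theta_i\ell^b}{2m_0B_i}\cdot\frac{m^b}{\ell^b}\Bigr\}\le1-\theta_i+\frac{\theta_i\mu(W_i)}{m_0}.$$
The case $B_i=0$ is trivial. Average over $W_i$ and apply Ville's inequality. ∎

**Proposition 3.** Truthful reproducible reports give $F_i=1$. For the second claim, condition on all types, on $n$ and on the reports. Given $\theta$, the audits are independent. By the definition of the posterior and (4),
$$\mathbb E\Bigl[A_n(\hat x)\prod_iF_i\Bigr]\le A_n(\mu)\le A^*:=\sup_jA_j(\mu),$$
where $A_j(\mu)$ is the mixture wealth of the true means. By Markov's inequality, the conditional probability of acceptance is at most $\min(1,aA^*)$. Ville's inequality gives $\Pr(A^*\ge y)\le1/y$, so the expectation of this bound is at most $a+\int_a^1(a/t)\,dt=a(1+L)$. ∎

## Appendix C. Proofs for Section 5

**Theorem 4(a).** *A null instance.* For a type $W$, define $W'$ by replacing each $W^b$ with the minimizer in (1) at $x=\ell_\eta(W^b)$. Leave $W^b$ unchanged if it is $\delta_0$ or if $\eta=0$. Then $\mathrm{KL}(W^b\|W'^b)\le\eta$ and $\mu(W')=Z_\eta(W)$.

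If $K(\eta)=0$, put $G'=G$. Otherwise let $B(W)=1-\theta_\eta+\theta_\eta Z_\eta(W)/m_0$, and let $G'$ be $G(dW)/B(W)$ completed by an atom at $(\delta_0,\delta_0)$. In both cases, using (2) in the second,
$$\mathbb E_{G'}Z_\eta\le m_0,\qquad \mathrm{KL}(G\|G')\le K(\eta).$$
So the law of $W'$ under $W\sim G'$ is a null instance.

*A lying proctor.* On seeing the true type $W_i'$, the proctor draws a decoy $W_i$ from its conditional law given $W_i'$. It then follows the honest strategy as if $W_i$ were the type. Equivalently, decoys are i.i.d. $G'$ and replays are drawn from $W_i'$.

*Comparison.* Compare this world with the honest world under $G$. In each, record the $W_i$, the coins of the verifier and of the honest strategy, the messages and the replay scores. The next action is the same function of the record in both worlds. An opening contributes at most $K(\eta)$ to the divergence between records, a replay at most $\eta$, and other steps nothing.

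By the chain rule, the divergence over the first $t$ steps is at most $K(\eta)\mathbb EN+\eta\mathbb EM$. Let $p_t$ and $p_t'\le a$ be the two probabilities of admission by step $t$. By data processing, the divergence is at least
$$\mathrm{kl}(p_t,p_t')\ge p_tL-h(p_t),$$
where $\mathrm{kl}$ is the Bernoulli divergence. Let $t\to\infty$.

*Reproducible nulls.* If $W^b=\delta_x$, then $W'^b=e^{-\eta}\delta_x+(1-e^{-\eta})\delta_0$. Replace this law by a point mass at one draw from it, independently for each arm, and leave the draw out of the record until it is replayed. The resulting instance is reproducible and null. The proctor's messages depend on the truth only through the record. So the first replay of an arm contributes at most $\eta$, and later replays of it contribute nothing. ∎

**Theorem 4(b).** Rounds are i.i.d. Let $\xi=\log(BF)$, and let $T$ count the replays in a round. By (4), $\mathbb Ee^\xi\le1/m_0$, so $\mathbb E(\xi^+)^2<\infty$. By Lemma 1(b),
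$$\mathbb E[\xi\mid W]=\log B+\eta\,\mathbb E[T\mid W].\tag{7}$$
Since $\mathbb E\log B=K(\eta)$, both $\xi$ and $T$ are integrable, and $\mathbb E\xi=K(\eta)+\eta\mathbb ET>0$. Hence the gate admits almost surely and $\mathbb EN<\infty$. Wald's identity gives $\mathbb EM=\mathbb EN\,\mathbb ET$ and
$$\mathbb E\log S_N=\mathbb E\xi\cdot\mathbb EN=K(\eta)\,\mathbb EN+\eta\,\mathbb EM.$$
Lorden's (1970) inequality states that a walk with i.i.d. increments $\xi$ of positive mean overshoots any nonnegative level by at most $\mathbb E(\xi^+)^2/\mathbb E\xi$ in expectation. Our $N$ is at most the time of first strict passage over $L$, so this ratio serves as $C$.

In the reproducible case $F\in\{1,e^\eta\}$, and $e^\eta\le1/m_0$ by (3). Thus $BF\le(1-\theta_\eta)e^\eta+\theta_\eta/m_0\le1/m_0$, and the overshoot is at most $\log(1/m_0)$. ∎

**Corollary 5.** (a) Truthful reports give $F_i=1$, so the wealth is that of the trusted exam. A round contains a replay with probability $\mathbb E[\theta^*X/(m_0B)]$, which is $\theta^*$ by (2). Apply Wald's identity.

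(b) Fix $0<\eta<\kappa$. The function $f(s)=\mathbb E\log(1-\theta_\eta+\theta_\eta e^{-s}X/m_0)$ is convex. It has $f(0)\le K(0)$ and $f(\eta)=K(\eta)$, and $f'(\eta)=-\theta_\eta$ by (2). Therefore $K(0)-K(\eta)\ge\eta\theta_\eta$. Theorem 4(a) gives
$$\eta\,\mathbb EM\ge L-(1+o(1))L\frac{K(\eta)}{K(0)}\ge L\Bigl\{\frac{\eta\theta_\eta}{K(0)}-o(1)\Bigr\}.$$
Let $a\to0$ and then $\eta\to0$. ∎

**Corollary 6.** For the first claim, use Theorem 4(a) at $\eta=\kappa$ and Theorem 4(b) as $\eta\uparrow\kappa$.

For a Bernoulli arm with mean $p>0$ and discounted score $\ell$, the mean value theorem gives
$$\kappa=\mathrm{kl}(p,\ell)=\int_\ell^p\frac{p-x}{x(1-x)}\,dx=\frac{(p-\ell)^2}{2y(1-y)}$$
for some $y\in(\ell,p)$. Hence $p-\ell\le\sqrt{\kappa/2}$, and
$$\Bigl|\frac{p-\ell}{\sqrt{2\kappa}}-\sqrt{p(1-p)}\Bigr|\le\sqrt{p-y}\le(\kappa/2)^{1/4}.$$
The bound is trivial for $p=0$. Sum over both arms and average over $G$. By the definition of $\kappa$, the terms $p-\ell$ total $\Delta$. Finally, $\kappa\le\Delta$ by Appendix A. ∎

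**Theorem 7.** (a) Each factor is affine in its stake, so
$$\prod_{i\le n}B_i=\int_0^1\prod_{i\le n}(1-\theta+\theta Z_i/m_0)\,d\theta\ \ge\ \frac1{n+1}\prod_{i\le n}(1-\theta_\eta+\theta_\eta Z_i/m_0).$$
For the inequality, expand in the monomials $\theta^k(1-\theta)^{n-k}$. Each has a nonnegative coefficient, is at most $1/\binom nk$, and integrates to $1/\{(n+1)\binom nk\}$. The same expansion gives $\theta_i\le i/(i+1)$. So each $\log B_i$ is bounded, and each $\log F_i$ is integrable by the argument following (7).

Let $N_t=N\wedge t$, and let $M_t$ count the replays in those rounds. Wald's identity, Lemma 1(b) and Jensen's inequality give
$$\mathbb E\log S_{N_t}\ge K(\eta)\,\mathbb EN_t+\eta\,\mathbb EM_t-\log(\mathbb EN_t+1).$$
On the other hand, $S_{N_t}\le a^{-1}\sum_{i\le N_t}B_iF_i$. By (4) and Jensen's inequality, $\mathbb E\log S_{N_t}\le L+\log(\mathbb EN_t/m_0)$. Since $K(\eta)>0$, the two bounds keep $\mathbb EN_t$ bounded, and we let $t\to\infty$. The gate never refuses, so $N<\infty$ means admission.

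(b) The gate works in stages. Stage $j\ge1$ has level $a2^{-j}$; put $L_j=L+j\log2$. It opens $\lceil\sqrt{L_j}\rceil$ pilot variants, forms the empirical version $\hat K$ of $K$ from the reports, and solves $\hat K(\hat\eta)=\hat\eta/c$. If $\hat\eta>0$, it runs the test of (a) on fresh variants, abandoning it before its cost exceeds $L_j^2$. The levels sum to $a$.

Put $\eta^*=c\rho$ and fix a small $\epsilon>0$. By monotonicity, $|\hat\eta-\eta^*|\le\epsilon$ whenever $\hat K$ is close enough to $K$ at the two points $\eta^*\pm\epsilon$. By (6) and Hoeffding's inequality on a finite net of stakes bounded away from $1$, this fails with probability $e^{-\Omega(\sqrt{L_j})}$.

When it holds, (a) bounds the test's expected cost by $(1+o(1))L_j/\rho_\epsilon$, where
$$\rho_\epsilon=\min\{K(\eta^*+\epsilon),\ (\eta^*-\epsilon)/c\}.$$
So stage $j$, if reached, costs at most $(1+o(1))L_j/\rho_\epsilon$ on average. By Markov's inequality it fails with probability $O(1/L_j)$. The gate therefore has power one, and stages after the first add $O(1)$ to its expected cost. As $\epsilon\to0$, $\rho_\epsilon\to\rho$. The matching lower bound is (5). ∎

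**Proposition 8.** Use the stake $\theta_\eta$ and let the proctor report empirical laws. Cut the routine after $t$ passes, with output $0$ if it is unfinished. Replace each factor $BF$ by $\gamma+(1-\gamma)BF$, continuing also when $B=0$. Both changes preserve the supermartingale property. Let $\xi'\ge\log\gamma$ and $T'\le t$ be the new log factor and replay count.

Couple this round with the exact round, using the same type, uniform coins and replay scores. Let $E_t$ be the event that the exact round uses fewer than $t$ passes. By Appendix A, the values $\ell$ and $q$ computed from the reports converge almost surely as $r\to\infty$. In the exact round, $B$ and $F$ are almost surely positive.

So, almost surely on $E_t$, the two rounds eventually make the same replays, and the new value of $BF$ converges to the exact one. If the exact routine ends with $s=d$, the new one may need one more pass, but its replay probability in that pass tends to zero. Fatou's lemma gives
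$$\liminf_r\mathbb E\xi'\ge\mathbb E[\xi;E_t]+\log(1-\gamma)+\Pr(E_t^c)\log\gamma,$$
$$\limsup_r\mathbb ET'\le\mathbb ET+t\Pr(E_t^c).$$
The exact round has at most $T+1$ passes, so $t\Pr(E_t^c)\to0$. Choose $\gamma$, then $t$, then $r$, so that $(1+\varepsilon)\mathbb E\xi'\ge K(\eta)+\eta\mathbb ET'$. Conclude by Wald's identity and Lorden's inequality as before. ∎

**Proposition 9.** For the lower bound, take a minimizing pair $(R,Q)$ and draw decoys from $R$. Let the true outcome equal the decoy with probability $e^{-\eta}$, and otherwise be drawn from $(Q-e^{-\eta}R)/(1-e^{-\eta})$. Its law is $Q$. A first replay agrees with the decoy with probability at least $e^{-\eta}$, so it contributes at most $\eta$. The proof of Theorem 4(a) now applies.

For the upper bound, consider
$$\mathcal A=\{e^{-\eta}R+(1-e^{-\eta})R':\ \mathrm{KL}(P\|R)\le k,\ R'\text{ any law}\}.$$
This set is compact, convex and disjoint from $\mathcal Q$. Strict separation gives a function $\varphi$ with minimum $0$ and maximum $1$, and some $m_0\in(0,1)$, such that $\mathbb E\varphi<m_0$ on $\mathcal Q$ and $\mathbb E\varphi>m_0$ on $\mathcal A$. Placing $R'$ at a zero of $\varphi$ shows that $\mathrm{KL}(P\|R)\le k$ implies $\mathbb E_R\varphi>m_0e^\eta$.

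Let $P_\varphi$ be the law of $\varphi$ under $P$. The minimizer in $K_{\inf}(P_\varphi,m_0e^\eta)$ lifts to a law on outcomes: reweight $P$ by $1/B$ and put the remaining mass at a zero of $\varphi$. The lift has $\varphi$-mean $m_0e^\eta$ and divergence from $P$ at most $K_{\inf}(P_\varphi,m_0e^\eta)$, so this quantity exceeds $k$. Apply Theorem 4(b), with both arms returning $\varphi$ of the outcome. ∎

## References

- Amir, Goldreich and Rothblum (2025). Doubly sub-linear interactive proofs of proximity. *ITCS*.
- Angelopoulos, Eisenstein, Berant, Agarwal and Fisch (2025). Cost-optimal active AI model evaluation. arXiv:2506.07949.
- Border and Sobel (1987). Samurai accountant: a theory of auditing and plunder. *Review of Economic Studies*.
- Cappé, Garivier, Maillard, Munos and Stoltz (2013). Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics*.
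- Chaidos, Kiayias, Reyzin and Zinovyev (2024). Approximate lower bound arguments. *EUROCRYPT*.
- Chernoff (1959). Sequential design of experiments. *Annals of Mathematical Statistics*.
- Chettupalli and Dingari (2026). Certifying that an agent skill helps: anytime-valid, resubmission-proof and verifiable admission for skill registries. arXiv:2611.40028.
- Couteau, Melissaris and Paris (2026). Interactive proofs of proximity for model evaluation. arXiv:2609.32007.
- Cover (1991). Universal portfolios. *Mathematical Finance*.
- Csillag, Struchiner and Goedert (2025). Prediction-powered e-values. *ICML*.
- Dawid, de Rooij, Shafer, Shen, Vereshchagin and Vovk (2011). Insuring against loss of evidence in game-theoretic probability. *Statistics & Probability Letters*.
- Ham, Zhao, Jasin and Yang (2026). Human-AI-powered hypothesis testing: cost-aware selective AI scoring and sequential human escalation. arXiv:2609.28859.
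- Honda and Takemura (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- Kaufmann, Cappé and Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Lorden (1970). On excess over the boundary. *Annals of Mathematical Statistics*.
- Rothblum, Vadhan and Wigderson (2013). Interactive proofs of proximity: delegating computation in sublinear time. *STOC*.
- Sarkar and Baichoo (2026). Cheap to draw, expensive to trust: certifying test-time scaling curves. arXiv:2609.40190.
- Stark (2009). Risk-limiting postelection audits: conservative P-values from common probability inequalities. *IEEE Transactions on Information Forensics and Security*.
- Waudby-Smith and Ramdas (2024). Estimating means of bounded random variables by betting. *JRSS B*.
- Zhou, Xie and Liu (2026). Optimal labelling designs for sequential decisions on language model updates. arXiv:2611.29416.
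- Zrnic and Candès (2024). Active statistical inference. *ICML*.
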